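\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\ch}{\operatorname{Ch}}
\newcommand{\I}{\mathcal I}
\newcommand{\Sch}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Which Admission Rules Make Merit Scholarships Safe?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When colleges rank students differently, a merit scholarship can leave a college with a worse class under deferred acceptance. We ask which admission rules prevent this. Students have quasi-linear preferences, scholarships are posted amounts that weakly increase with merit, and schools may charge fees. Given any rankings, cut the students into \emph{bands} wherever all schools agree on who is above and who is below. We show that serving the bands in order, and auctioning the remaining seats within each band, is stable and strategy-proof, and that under this mechanism every merit scholarship weakly improves the school's class rank by rank. Conversely, if a stable and strategy-proof mechanism with substitutable, seat-filling choice rules has this guarantee, then schools must choose within a band by bids alone. Both directions extend to any tolerated loss of merit, which yields the exact loss that such mechanisms must accept when fees are bounded. If there is a single band, only the Vickrey auction gives the exact guarantee. This remains true when stability is replaced by individual rationality, non-wastefulness, and non-bossiness.
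\end{abstract}

\section{Introduction}\label{sec:intro}

Centralized admission systems often allocate financial support together with seats, and their colleges seldom agree on merit. In Hungary, for instance, a program may offer both state-funded and self-funded places, and different programs weight school subjects differently \citep{biro}. \citet{huang} shows that such disagreement can turn a scholarship against the college that offers it. The scholarship draws a student away from a rival, and the rival fills the vacancy with a student whom the college valued more. For his scholarship choice rule, he proves that a common ranking is necessary and sufficient to exclude this outcome, and he observes that none of the countries he discusses has one. A clearinghouse cannot make colleges agree, but it can change how they admit students. Can admissions be designed so that scholarships never backfire, whatever the rankings are?

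We answer this question for students with quasi-linear preferences. A merit scholarship is a posted schedule of awards that weakly increases with the school's own merit score. A mechanism is \emph{safe} if every such scholarship, added to whatever aid is already posted, gives the school a class that is at least as large and weakly better at every rank. Schools may ration seats by merit, by fees, or by any mixture of the two that is substitutable and leaves no seat empty while an applicant is rejected.

The answer depends on the rankings only through their \emph{common cuts}. A common cut is a nonempty proper set of students whom every school ranks above all the others. The common cuts divide the students into bands. Our \emph{banded auction} gives earlier bands absolute priority and sells the remaining seats within each band at the lowest competitive prices. It is stable and strategy-proof (Proposition~\ref{prop:stable}), and it is safe for every profile of rankings (Theorem~\ref{thm:safe}). Under a common ranking, each band is one student, no fee is paid, and the mechanism is the merit serial dictatorship.

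Our main result is that the auction cannot be avoided. Fix any rankings and capacities. In every safe, stable, and strategy-proof mechanism, every school chooses among the students of a band by their bids, and merit can only break ties (Theorem~\ref{thm:main}). This applies even to two students of the band whose order no school disputes. If the rankings have no common cut, the mechanism must be the Vickrey auction (Corollary~\ref{cor:char}). Very little disagreement is needed for this: two rankings can have no common cut although no student's position differs by more than two. In such a market, a designer who wants merit scholarships to be reliable has to give up admission by merit.

Many systems will not sell seats, so we prove both theorems for an arbitrary tolerance $\eps$, allowing each student a school loses to be replaced by one whose merit is at most $\eps$ lower. The bands split as $\eps$ grows. This gives the smallest tolerance attainable by any stable and strategy-proof mechanism with bounded fees. A serial dictatorship with no fees attains it, so a capped fee does nothing for the worst case (Theorem~\ref{thm:bounded}).

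Finally, we relax the two structural assumptions in turn. When there is no common cut, the Vickrey auction is also the only safe mechanism that is strategy-proof, individually rational, non-wasteful, and non-bossy (Theorem~\ref{thm:nonbossy}). Among substitutable and size-monotonic choice rules, which may leave seats empty and grant aid, the rules that never make an open-admission rival's scholarship backfire are exactly the quasi-linear demand functions (Theorem~\ref{thm:gs}).

\subsection*{Related Literature}

The closest paper is \citet{huang}, from which we take the question, the comparison of classes by the order of \citet{gale68}, and the two-student example behind our necessity arguments. He fixes the choice rule and finds the rankings for which it is safe. We fix the rankings and ask which rules are safe. His scholarships have quotas and his students have ordinal preferences, so Theorem~\ref{thm:safe} does not contain his sufficiency result. Our necessity results use only scholarships that pay the same amount for every seat, which his model allows. \citet{abizada} and \citet{biro} study stability in admissions with financial terms.

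\citet{hkn} show that no stable mechanism always rewards a school for becoming more attractive, although stable mechanisms do so approximately in large markets. With fixed priorities and no transfers, they tie the exact guarantee to \emph{virtual homogeneity}, which allows rankings to differ only at the very top. The condition in Theorem~\ref{thm:bounded} reduces to theirs at $\eps=0$. The theorem extends it to all substitutable, seat-filling rules, to bounded fees, and to every tolerance. \citet{al} study the effect of school quality on the entering class in a continuum market.

The auction within a band is the assignment mechanism of \citet{demange} and \citet{leonard}. It has been characterized through efficiency \citep{holmstrom,ms} and equity \citep{kms}, and \citet{hkk} relate such mechanisms to investment incentives. We assume neither efficiency nor equity, and our axiom concerns the composition of a seller's class.

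Our choice rules follow \citet{hm}. Without fees, they are the acceptant substitutable rules of \citet{km}. Theorem~\ref{thm:gs} singles out the gross-substitutes demands of \citet{kc}. Its proof uses the theorem of \citet{sy} and the geometric view of demand in \citet{bk}. \citet{ce} characterize quasi-linear combinatorial demand by continuity and the law of demand.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:rule} defines the banded auction. Section~\ref{sec:welfare} states the theorems, and Section~\ref{sec:conclude} concludes. All proofs are in Appendix~\ref{sec:appen}.

\section{Model}\label{sec:model}

There are a finite set $\I$ of students and a finite set $\Sch$ of at least two schools. School $s$ has a capacity $q_s\geq1$ and gives the students distinct merit scores $\pi_s(i)\in\R$. These data are fixed, and choice rules and mechanisms may depend on all of them.

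Student $i$ has a value $v_{is}\in\R$ for attending $s$ at its regular tuition. This value includes any scholarship that $s$ has posted for her. The outside option $\emptyset$ has value $v_{i\emptyset}=0$. A \emph{matching} $\mu$ gives each student an option $\mu_i\in\Sch\cup\{\emptyset\}$ so that each class $\mu_s=\{i:\mu_i=s\}$ has at most $q_s$ members. An \emph{outcome} is a matching together with fees $p_i\geq0$, where unassigned students pay nothing. The payoff of $i$ is $U_i=v_{i\mu_i}-p_i$.

A \emph{mechanism} $\varphi$ selects an outcome for each $v\in\R^{\I\times\Sch}$. It is \emph{strategy-proof} if no student can ever raise her payoff by misreporting her values.

A \emph{choice rule} $\ch_s$ selects a set of students for each vector of bids $\beta\in\R^{\I}$. The bid $\beta_i$ is the highest fee that $i$ offers. We call $i$ an \emph{applicant} if $\beta_i\geq0$. A vector $\beta$ is \emph{regular} if the rule is constant near $\beta$.

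\begin{axiom}[Feasibility and maximality]\label{ax:max}
$\ch_s(\beta)$ consists of $q_s$ applicants, or of all applicants if there are fewer than $q_s$.
\end{axiom}

\begin{axiom}[Substitutability]\label{ax:sub}
If $\beta\leq\beta'$, $\beta_i=\beta'_i$, and $i\in\ch_s(\beta')$, then $i\in\ch_s(\beta)$.
\end{axiom}

A rule satisfying both axioms is \emph{admissible}. The merit rule, which takes the $q_s$ applicants of highest merit, is admissible. So is any rule that ranks applicants by an increasing index of merit and bid, with ties broken in a fixed order. We do not require a rule to be continuous or to come from a ranking.

\begin{defn}\label{def:stable}
An outcome is \textbf{stable} with respect to $(\ch_s)_{s\in\Sch}$ if $U_i\geq0$ for every $i$ and, for every school $s$ and every $\eta>0$, we have $\ch_s(\beta)=\mu_s$ at the bids
\[
\beta_i=p_i\quad(i\in\mu_s),\qquad \beta_i=v_{is}-U_i-\eta\quad(i\notin\mu_s).
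\]
A mechanism is \textbf{stable} if there is one profile of admissible rules with respect to which all its outcomes are stable.
\end{defn}

In words, each school keeps its class when outsiders offer fees that would leave them strictly better off. Deferred acceptance \citep{gs} with zero fees is stable with respect to the merit rules. By Axiom~\ref{ax:max}, a stable outcome is \emph{non-wasteful}: if $s$ has an empty seat, then $U_i\geq v_{is}$ for every $i\notin\mu_s$.

A \emph{merit scholarship} at $s$ is a vector $d\in\R_+^{\I}$ such that $d_i\geq d_j$ whenever $\pi_s(i)>\pi_s(j)$. Introducing it raises each $v_{is}$ by $d_i$ and changes nothing else. A fixed award for all students above a merit threshold is one example. The scholarship is \emph{flat} if $d=\delta\one$ for some $\delta>0$.

\begin{defn}\label{def:safe}
Let $\eps\geq0$. A mechanism is \textbf{$\eps$-safe} if the following holds for every $v$, every school $s$, and every merit scholarship at $s$. If $\mu$ and $\mu'$ are the matchings before and after the scholarship is introduced, then there is an injection $g:\mu_s\setminus\mu'_s\to\mu'_s\setminus\mu_s$ with
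\[
\pi_s(g(x))\geq\pi_s(x)-\eps\qquad\text{for all }x\in\mu_s\setminus\mu'_s.
\]
It is \textbf{safe} if it is $0$-safe.
\end{defn}

Thus every student who leaves has her own replacement, whose merit is at most $\eps$ lower. For $\eps=0$ this is Gale domination, the criterion of \citet{huang}: the new class is at least as large as the old one, and its $j$-th best student is weakly better for every $j\leq|\mu_s|$.

\section{The Banded Choice Rule}\label{sec:rule}

We record the schools' opinions in a directed graph on the students. Draw an arc
\[
y\to_\eps x\quad\text{if}\quad \pi_s(y)>\pi_s(x)+\eps\ \text{ for some school }s,
\]
and write $y\Rightarrow_\eps x$ if there is a directed path from $y$ to $x$.

\begin{defn}
The \textbf{$\eps$-bands} are the strongly connected components of this graph. An ordered partition $(B_1,\ldots,B_L)$ of $\I$ is \textbf{$\eps$-compatible} if no arc leads from a later block to an earlier one.
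\end{defn}

The $\eps$-bands can always be put in a compatible order. For $\eps=0$ we simply call them bands. In that case every two students are joined by an arc, so the compatible order is unique. A nonempty proper set has no incoming arc exactly when it is a common cut. Hence the bands are the blocks between consecutive common cuts.

\begin{exmp}\label{ex:bands}
Four students have Math and English marks $(95,95)$, $(90,70)$, $(70,90)$, and $(50,50)$. One school puts weight $0.6$ on Math and the other puts weight $0.4$. Their scores are $(95,82,78,50)$ and $(95,78,82,50)$. The $\eps$-bands are $\{1\},\{2,3\},\{4\}$ for $\eps<4$, and they are singletons for $\eps\geq4$.

Bands can also be very large. The rankings $2,1,4,3,6,5,\ldots$ and $1,3,2,5,4,\ldots$ have no common cut, although each student's two positions differ by at most two.
\end{exmp}

Fix an ordered partition $(B_1,\ldots,B_L)$. The \emph{banded choice rule} of school $s$ orders the applicants first by block, then by decreasing bid, and then by decreasing merit. It takes the first $q_s$ of them, or all of them if there are fewer.

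The associated mechanism uses three facts about assignment markets. Consider a set of students and a set of schools with seats. Prices $P_s\geq0$, with $P_\emptyset=0$, \emph{support} an assignment if every student's option maximizes her value net of price and every school with an unfilled seat has price zero.
\begin{itemize}
\item[(A1)] A supported assignment maximizes total value. There is a smallest vector of supporting prices, and it supports every value-maximizing assignment \citep{ss}.
\item[(A2)] At these prices each student pays her \emph{Vickrey fee}, the reduction in the others' maximal total value caused by her taking her seat. Choosing a value-maximizing assignment and charging these fees is strategy-proof \citep{demange,leonard}.
\item[(A3)] Fix the other students' reports. If the assignment maximizes total value for every report of student $i$, truthful reporting is always optimal for her, and she pays nothing when unassigned, then she pays her Vickrey fee \citep{holmstrom}.
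\end{itemize}
To break ties, attach a different power of two $\tau_{is}$ to each student--school pair, and put $\tau_{i\emptyset}=0$.

\medskip
\noindent\textbf{The Banded Auction Based on $(B_1,\ldots,B_L)$}

\smallskip
\noindent\emph{Step $\ell=1,\ldots,L$.} Assign the students of $B_\ell$ to the remaining seats or to the outside option so as to maximize their total value. Among the maximizers, take the unique one with the largest total of $\tau$. Charge the smallest supporting prices, and remove the assigned seats.

\begin{prop}\label{prop:stable}
For every ordered partition, the banded choice rules are admissible. The banded auction is stable with respect to them, and it is strategy-proof.
\end{prop}

A school can charge a positive fee only in the block that takes its last seat. With singleton blocks there are no fees, and the mechanism is a serial dictatorship. With one block it is a \emph{Vickrey auction}, by which we mean any mechanism that always maximizes total value and charges Vickrey fees.

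\section{Welfare Analysis}\label{sec:welfare}

Our first theorem gives the guarantee with no restriction on the rankings.

\begin{thm}\label{thm:safe}
The banded auction based on an $\eps$-compatible partition is $\eps$-safe. In particular, for all merit scores and capacities there is a safe, stable, and strategy-proof mechanism.
\end{thm}

The proof splits the change in the matching into chains of moves, each of which passes through the school at most once. A chain takes place only if the scholarship favors it. So the student it brings in must either belong to an earlier block or receive a larger award than the student it takes away.

\begin{exmp}\label{ex:huang}
The following values reproduce the counterexample of \citet{huang}. Schools $s$ and $t$ have one seat each. School $s$ ranks $y$ above $x$, and $t$ ranks $x$ above $y$. Let $v_{yt}=4$, $v_{xt}=2$, and $v_{xs}=v_{ys}=1$. Deferred acceptance sends $y$ to $s$. After a flat scholarship of $2$ at $s$, it sends $x$ there instead.

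Under the auction, $y$ buys the seat at $t$ for a fee of $1$, and $s$ enrolls $x$. The flat scholarship leaves this class unchanged. An award of more than $2$ for $y$ alone wins her for $s$.
\end{exmp}

The example shows that scholarships remain effective under the auction. It also shows that safety compares two outcomes of the same mechanism. It does not say that a school prefers the auction to deferred acceptance.

Theorem~\ref{thm:safe} uses quasi-linearity. With income effects, a flat scholarship at $s$ could lower the amounts that $x$ and $y$ would pay to attend $t$ rather than $s$ from $(3,2)$ to $(1,1.5)$. The auction would then replace $y$ by $x$ at $s$.

\subsection{Characterizing Safe Mechanisms}

We now show that rationing by price is necessary wherever the finest banded auction uses it.

\begin{thm}\label{thm:main}
Let $\varphi$ be stable with respect to admissible rules $(\ch_s)_{s\in\Sch}$. Suppose that $\varphi$ is strategy-proof or that every capacity is at least two. If $\varphi$ is $\eps$-safe and $y\Rightarrow_\eps x$, then for every school $t$ and all bids $\beta$,
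\[
x\in\ch_t(\beta)\ \text{ and }\ y\notin\ch_t(\beta)\quad\Longrightarrow\quad\beta_x\geq\beta_y.
\]
In particular, no school ever rejects a student while admitting a lower bidder from the same $\eps$-band.
\end{thm}

When the conclusion fails, the proof constructs a market in which a flat scholarship replaces one student by another whose merit is more than $\eps$ lower, and leaves the rest of the class unchanged.

There are two steps. Suppose first that $t$ admits $x$ although $y$ would pay more. Then $x$ is the less attached of the two, and a flat scholarship elsewhere draws her away first. A school that prefers $y$ is hurt by the exchange. The second step spreads this restriction from disputed pairs to undisputed ones. If a third student bids between $x$ and $y$, then $t$ must either favor $x$ over her or favor her over $y$. The restriction therefore passes along every path of the graph.

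Theorems~\ref{thm:safe} and~\ref{thm:main} determine exactly which priorities can be kept. Some $\eps$-safe, stable, and strategy-proof mechanism gives $x$ priority over $y$ regardless of their bids if and only if there is no path from $y$ to $x$. For the ``if'' direction, use two blocks, the second consisting of $y$ and all students reachable from her.

We also obtain a characterization of the mechanism. Say that a rule \emph{respects} an ordered partition if it never admits a student while rejecting an applicant from an earlier block. For the bands, this is the absence of justified envy between students of different bands.

\begin{cor}\label{cor:char}
Put the $\eps$-bands in a compatible order. Let $\varphi$ be $\eps$-safe, strategy-proof, and stable with respect to admissible rules that respect this partition. Then $\varphi$ selects the outcome of the banded auction at every $v$ at which each step has a unique value-maximizing assignment.

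If the rankings have no common cut, then every safe, stable, and strategy-proof mechanism is a Vickrey auction.
\end{cor}

\subsection{Bounded Fees}

A mechanism has \emph{bounded fees} if some constant bounds all its fees at all profiles. Mechanisms without fees are the leading case. Let $N_\eps$ be the set of students who lie on a directed cycle of $\to_\eps$ or have a path to one.

\begin{thm}\label{thm:bounded}
For every $\eps\geq0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some stable and strategy-proof mechanism with bounded fees is $\eps$-safe.
\item[(b)] $|N_\eps|\leq\min_s q_s$.
\item[(c)] Some serial dictatorship without fees is $\eps$-safe.
\end{enumerate}
If every capacity is at least two, strategy-proofness can be omitted from (a).
\end{thm}

The unavoidable loss for these mechanisms is therefore
\[
\eps^*=\min\{\eps\geq0:|N_\eps|\leq\min\nolimits_s q_s\}.
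\]
In Example~\ref{ex:bands} with unit capacities, $\eps^*=4$. If all scores are within $\eta$ of one common score, then $\eps^*\leq2\eta$, because every arc of $\to_{2\eta}$ lowers the common score. We have $\eps^*=0$ exactly when the rankings coincide below position $\min_s q_s$. This is virtual homogeneity, and it is a common ranking when some school has a single seat. So the need for agreement found by \citet{huang} and \citet{hkn} survives every admissible change of choice rules, as long as fees are bounded.

When $N_\eps$ is empty, the positive conclusion also holds with ordinal preferences and scholarship quotas. Order the students so that all arcs point forward, and let every school use Huang's scholarship choice rule with this order. His Theorem~2 states that, under a common order, universal eligibility, and within-school monotonicity, a new scholarship level yields a class that Gale-dominates the old one in that order. Each student who leaves is then replaced by an earlier one, whose merit is at most $\eps$ lower.

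\subsection{Beyond Stability and Maximality}

One might hope to escape the auction by giving up stability. A mechanism is \emph{individually rational} if payoffs are always nonnegative. It is \emph{non-bossy} if a change in a student's report that leaves her own option unchanged leaves the matching unchanged.

\begin{thm}\label{thm:nonbossy}
Suppose that the rankings have no common cut. Every safe, strategy-proof, individually rational, non-wasteful, and non-bossy mechanism is a Vickrey auction. The banded auction with one block has all five properties.
\end{thm}

One might instead give up Axiom~\ref{ax:max}, and let a school leave seats empty or grant aid that depends on who else applies. We treat this case in a two-school market. Let $\ch:\R^{\I}\to2^{\I}$ be substitutable and \emph{size monotonic}, meaning that $|\ch(\beta)|\leq|\ch(\beta')|$ whenever $\beta\leq\beta'$. A negative bid is now a request for aid, which the school may grant.

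Let a school $t$ with this rule compete with an open-admission school $s$, which has a seat for everyone, charges no fee, and is acceptable to all. Student $i$ will bid up to $\beta_i=v_{it}-v_{is}$ at $t$, so $s$ enrolls $\I\setminus\ch(\beta)$. Call $\ch$ \emph{harmless} if, for every ranking at $s$ and every merit scholarship $d$ at $s$, the class $\I\setminus\ch(\beta-d)$ Gale-dominates $\I\setminus\ch(\beta)$ whenever $\beta$ and $\beta-d$ are regular.

\begin{thm}\label{thm:gs}
A substitutable and size-monotonic rule is harmless if and only if there is a function $V:2^{\I}\to\R\cup\{-\infty\}$, not identically $-\infty$, such that
\[
\ch(\beta)\in\arg\max_{A\subseteq\I}\Bigl(V(A)+\sum_{i\in A}\beta_i\Bigr)\qquad\text{for every }\beta.
\]
\end{thm}

A harmless school may value students and classes in many ways, but it must value a dollar from each student equally. An auction qualifies. So does a fixed entry standard with no limit on enrollment. A rule that admits its lowest-merit student when she applies alone, and rejects her at every bid when everyone applies, does not qualify.

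\section{Conclusion}\label{sec:conclude}

Disagreement about merit need not make scholarships backfire. With quasi-linear preferences and posted scholarships, every profile of rankings admits a stable and strategy-proof mechanism under which merit scholarships are safe. Among such mechanisms, merit priority can be kept across a common cut of the rankings and nowhere else. If fees are bounded, the best guarantee is a loss of at most $\eps^*$ per replaced student, and a single compromise ranking attains it.

These are worst-case results over all preference profiles, and they do not measure how often scholarships backfire in a given system. Our necessity results also do not cover mechanisms that are both unstable and bossy.

\newpage
\appendix
\section{Omitted Proofs}\label{sec:appen}

\subsection{Main Results}

The proofs use two lemmas on choice rules, which are stated and proved in Section~\ref{sec:lemmas}.

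\subsubsection*{Proof of Proposition~\ref{prop:stable}}

\begin{proof}
The banded rule satisfies Axiom~\ref{ax:max} by definition. Raising other students' bids can only enlarge the set of applicants ordered ahead of $i$, which gives Axiom~\ref{ax:sub}. A student's report does not affect the seats left for her block, so strategy-proofness follows from (A2).

Payoffs are nonnegative because the prices of each step support its assignment. Fix a school $s$ and consider the bids in Definition~\ref{def:stable}. If $s$ never fills, its price is zero at every step. Then $U_i\geq v_{is}$ for all $i$, so its own students are the only applicants.

Suppose that $s$ fills at step $\ell$, at price $P$. Its price was zero at the earlier steps, so outsiders from earlier blocks are not applicants. Its own students in $B_\ell$ bid $P$. Outsiders in $B_\ell$ have $U_i\geq v_{is}-P$ and hence bid less than $P$. All other outsiders belong to later blocks. Thus the first $q_s$ applicants are the members of $\mu_s$.
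\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:safe}}

\begin{proof}
For a matching $\nu$, define
\[
F_v(\nu)=\Bigl(\sum_{i\in B_1}v_{i\nu_i},\ \sum_{i\in B_1}\tau_{i\nu_i},\ \ldots,\ \sum_{i\in B_L}v_{i\nu_i},\ \sum_{i\in B_L}\tau_{i\nu_i}\Bigr)\in\R^{2L}.
\]
Order $\R^{2L}$ lexicographically. This order is preserved by addition, and the banded auction selects the unique maximizer of $F_v$. Let $v'$ result from a merit scholarship $d$ at $s$, and let $\mu$ and $\mu'$ maximize $F_v$ and $F_{v'}$.

Form a directed multigraph on $\Sch\cup\{\emptyset\}$ with an edge from $\mu_i$ to $\mu'_i$ for each student $i$ whose option changes. Remove simple cycles until none is left, and then remove maximal paths one at a time. This partitions the edges into \emph{chains}, each a simple cycle or a simple path. No removal reverses the sign of the difference between a vertex's out-degree and in-degree, or makes a zero difference nonzero. Hence each path starts at an option with more students under $\mu$ than under $\mu'$, and ends at an option with more students under $\mu'$ than under $\mu$.

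Fix a chain. By the last observation, making only its moves from $\mu$ gives a matching $\nu$, and undoing only its moves from $\mu'$ gives a matching $\nu'$. Uniqueness of the maximizers gives
\[
F_v(\nu)-F_v(\mu)<0<F_{v'}(\mu')-F_{v'}(\nu').
\]
Both differences are sums over the same moves. The right one minus the left one is therefore a vector $D>0$ that involves only the scholarship. The chain contains at most one student $y$ who enters $s$ and at most one student $x$ who leaves it. The vector $D$ is obtained from zero by adding $d_y$ to the value coordinate of $y$'s block and subtracting $d_x$ from the value coordinate of $x$'s block, omitting a term if the student does not exist.

Suppose that $x$ exists. Since $D>0$ and $d\geq0$, the student $y$ exists and $d_y>0$. If $y$ is in an earlier block than $x$, compatibility excludes the arc $x\to_\eps y$, so $\pi_s(y)\geq\pi_s(x)-\eps$. If they are in the same block, then $D>0$ gives $d_y>d_x$. If $y$ is in a later block, then $D>0$ gives $d_x=0<d_y$. In the last two cases $\pi_s(y)>\pi_s(x)$, because $d$ is a merit scholarship.

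Put $g(x)=y$. Different students who leave $s$ lie on different chains, so $g$ is the required injection. The last sentence of the theorem follows by using the bands as blocks and applying Proposition~\ref{prop:stable}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a school $t$. Call an ordered pair $(x,y)$ an \emph{inversion} if there are bids $\beta$ with $x\in\ch_t(\beta)$, $y\notin\ch_t(\beta)$, and $\beta_x<\beta_y$. We must show that $(x,y)$ is not an inversion when $y\Rightarrow_\eps x$.

\medskip
\noindent\emph{Step 1: a single arc.}
Suppose that $\pi_s(y)>\pi_s(x)+\eps$ for some school $s$ and that $\beta$ exhibits the inversion $(x,y)$. Then $y$ is a rejected applicant, so $\ch_t(\beta)=Z\cup\{x\}$ for a set $Z$ of $q_t-1$ other students. Choose numbers with
\[
0\leq\beta_x<a<\delta<c<\beta_y.
\]
Define bids $b$ by $b_x=a$, $b_y=c$, $b_z=\beta_z+\delta+1$ for $z\in Z$, and $b_i=-1$ for all other $i$. We use two facts.
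\begin{itemize}
\item[(i)] The vector $b$ is regular and $\ch_t(b)=Z\cup\{x\}$. Indeed, any vector near $b$ is reached from $\beta$ by raising chosen students' bids, lowering the bid of $y$, and giving the other rejected students negative bids. By Lemma~\ref{lem:mono}, none of these changes affects the choice.
\item[(ii)] A vector that is positive on $Z\cup\{y\}$ and negative elsewhere is regular, and the choice from it is $Z\cup\{y\}$. This is Axiom~\ref{ax:max}.
\end{itemize}

\emph{Case $s=t$.} Let $v_{it}=b_i-\delta$ for all $i$, and let all other values be $-1$. A flat scholarship $\delta\one$ at $t$ changes the values at $t$ to $b$. In both markets, students at $t$ pay at most their values and all other students have payoff zero. By Lemma~\ref{lem:test}, the class of $t$ changes from $Z\cup\{y\}$ to $Z\cup\{x\}$. This contradicts $\eps$-safety.

\emph{Case $s\neq t$.} Consider the market
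\begin{equation}\label{eq:market}
v_{xs}=v_{ys}=1,\qquad v_{xt}=1+a,\qquad v_{yt}=1+c,\qquad v_{it}=b_i\quad(i\neq x,y),
\end{equation}
in which all other values are $-\delta-1$. Compare it with the market obtained by a flat scholarship $\delta\one$ at $s$. In both, only $x$ and $y$ can attend $s$, and nobody can attend a third school.

In either market put $n_i=v_{it}-\max\{v_{is},0\}$. By (i) and (ii), $n$ is regular and $\ch_t(n)=Z\cup\{w\}$, where $w=x$ before the scholarship and $w=y$ after it. Let $\bar w$ be the other member of $\{x,y\}$.

We claim that $\mu_t=Z\cup\{w\}$. A student outside $t$ has $U_i\leq\max\{v_{is},0\}$, so $v_{it}-U_i\geq n_i$. By Lemma~\ref{lem:test}, it remains to show that $p_i\leq n_i$ on $\mu_t$. This is immediate for students other than $x$ and $y$, so it suffices to prove
\begin{equation}\label{eq:park}
U_i\geq v_{is}\qquad\text{for every }i\in\mu_t\cap\{x,y\}.
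\end{equation}
If $q_s\geq2$, then $s$ has an empty seat whenever $x$ or $y$ attends $t$. So \eqref{eq:park} follows from non-wastefulness.

Suppose instead that $\varphi$ is strategy-proof. Let $w$ report the value $n_w-\gamma$ at $t$ and negative values elsewhere. Take $\gamma>0$ so small that the modified vector $n$ is regular with the same choice. At this profile only $\bar w$ can attend $s$, so $s$ is empty if she attends $t$. Thus \eqref{eq:park} holds there, and $w$ obtains $t$ for a fee of at most $n_w-\gamma$. By strategy-proofness, her payoff under truthful reporting is at least $v_{wt}-n_w+\gamma=v_{ws}+\gamma$. Hence she attends $t$ and satisfies \eqref{eq:park}. If $\bar w$ also attends $t$, then $s$ is empty, so $\bar w$ satisfies \eqref{eq:park} too. This proves the claim.

By non-wastefulness, $\bar w$ attends $s$. The scholarship therefore changes the class of $s$ from $\{y\}$ to $\{x\}$, which contradicts $\eps$-safety.

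\medskip
\noindent\emph{Step 2: paths.}
We show that if $(x,y)$ is an inversion and $z\neq x,y$, then $(x,z)$ or $(z,y)$ is an inversion. Take bids $\beta$ that exhibit $(x,y)$, and move the bid of $z$ to a number strictly between $\beta_x$ and $\beta_y$. By Lemma~\ref{lem:mono}, there are three possibilities.
\begin{itemize}
\item The choice is unchanged. Then $(z,y)$ is an inversion if $z$ is chosen, and $(x,z)$ is one if she is not.
\item The bid of $z$ rose and she entered. Nobody else entered, so $(z,y)$ is an inversion.
\item The bid of $z$ fell and she left. Nobody else left, so $(x,z)$ is an inversion.
\end{itemize}
Now use induction on the length of a shortest path from $y$ to $x$. Step~1 covers length one. For a longer path with last arc $z\to_\eps x$, the pair $(x,z)$ is not an inversion by Step~1, and $(z,y)$ is not one by induction. Hence $(x,y)$ is not an inversion.
\end{proof}

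\subsubsection*{Proof of Corollary~\ref{cor:char}}

\begin{proof}
Take any $v$, let $(\mu,p)=\varphi(v)$, and fix an $\eps$-band $B$. Let $r_t$ be the number of seats at $t$ not occupied by earlier bands. We show that $\mu$ maximizes the total value of $B$ given these seats.

For each $t$ with $r_t>0$, let $P_t$ be the lowest fee in $\mu_t\cap B$ if this set has $r_t$ members, and let $P_t=0$ otherwise. Consider $i\in B\setminus\mu_t$ and her bid $v_{it}-U_i-\eta$ in Definition~\ref{def:stable}. In the first case, the bid is at most $P_t$ by Theorem~\ref{thm:main}. In the second case, $t$ has an empty seat or admits a student from a later band, so the bid is negative. Letting $\eta\to0$ gives $U_i\geq v_{it}-P_t$ in both cases. Moreover, $v_{i\mu_i}-P_{\mu_i}\geq U_i\geq0$ for all $i\in B$. So $P$ supports the assignment of $B$, which maximizes total value by (A1).

If every step of the banded auction has a unique maximizer at $v$, induction over the bands shows that the two matchings agree. When one student changes her report, the assignments of the earlier bands stay the same, and the assignment of her own band still maximizes total value. By (A2) and (A3), the fees agree as well.

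If there is no common cut, there is one band, and every rule respects this partition. The argument above then shows that $\varphi$ maximizes total value at every $v$, and (A3) gives the fees.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
\emph{(b) implies (c).} No arc enters $N_\eps$ from outside, and the graph on the other students is acyclic. So there is an $\eps$-compatible partition consisting of $N_\eps$, if it is nonempty, followed by singletons. Every school has room for all of $N_\eps$. In the banded auction, each student therefore gets her favorite remaining option, with ties broken by $\tau$, and pays nothing. This is a serial dictatorship, and it is $\eps$-safe by Theorem~\ref{thm:safe}.

\emph{(c) implies (a).} A serial dictatorship is strategy-proof, and it is stable with respect to the rules that take applicants in its order.

\emph{(a) implies (b).} Let $\varphi$ be $\eps$-safe and satisfy the hypotheses of Theorem~\ref{thm:main}, with all fees at most $\bar p$. Suppose that $|N_\eps|>q_t$ for some $t$. We first find bids, each equal to $\bar p+2$ or $-1$, at which $t$ chooses a student $x$ and rejects an applicant $y$ with $y\Rightarrow_\eps x$.

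Let everyone bid $\bar p+2$. Some $y\in N_\eps$ is rejected, and she has a path to every member of some $\eps$-band $K$ with $|K|\geq2$. If a member of $K$ is chosen, we are done. Otherwise, lower the bids outside $K$ to $-1$, one at a time. At the end some member of $K$ is chosen, and by Lemma~\ref{lem:mono} each change brings in at most one student. So at some point exactly one member of $K$ is chosen. Let $x$ be this member, and let $y$ be any other.

Now raise the chosen students' bids by $1$ and lower the other bids by $1$. By Lemma~\ref{lem:mono}, the resulting vector $n$ is regular and has the same choice. Let the values at $t$ be $n$, and let all other values be negative. By Lemma~\ref{lem:test}, $x$ attends $t$ and $y$ is unassigned. Applying Theorem~\ref{thm:main} to the bids in Definition~\ref{def:stable} gives $p_x\geq\bar p+1-\eta$ for every $\eta>0$. This contradicts the bound on fees.

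Strategy-proofness was used only through Theorem~\ref{thm:main}, so it is not needed when all capacities are at least two.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:nonbossy}}

\begin{proof}
The one-block auction is non-bossy because it selects the unique maximizer of an objective that is additive over students. Its other properties follow from Proposition~\ref{prop:stable} and Theorem~\ref{thm:safe}.

Conversely, let $\varphi$ have the five properties. By strategy-proofness, the others' reports determine a \emph{menu} for each student. The menu lists a fee in $[0,\infty]$ for each school, and she receives an option that maximizes her payoff. The outside option is on the menu, since she receives it when all her values are negative. Non-bossiness then gives:
\begin{itemize}
\item[(T)] If a student's current option is the unique best one on her menu under a new report, then switching to that report leaves the matching unchanged.
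\end{itemize}
By (A3), it suffices to show that $\varphi$ maximizes total value. By (T), we may slightly raise each student's value for her own school and slightly lower her other values without changing the matching. By continuity of total value, it therefore suffices to treat profiles with no zero entry.

For $\beta$ with no zero entry, let $\ch_t(\beta)$ be the class of $t$ when the values at $t$ are $\beta$ and all other values are $-1$. This rule satisfies Axiom~\ref{ax:max}, by individual rationality and non-wastefulness. A chosen student remains chosen when her bid rises, and a change in one bid that leaves that student's status unchanged leaves the choice unchanged. We do not know that the rule is substitutable. Define inversions as in the proof of Theorem~\ref{thm:main}.

\medskip
\noindent\emph{Step 1: if $(x,y)$ is an inversion, every school ranks $x$ above $y$.}
Suppose that $s$ ranks $y$ above $x$, and take $\beta,Z,a,\delta,c,b$ as in the proof of Theorem~\ref{thm:main}. If $s=t$, then $\ch_t(b-\delta\one)=Z\cup\{y\}$ and $\ch_t(b)=Z\cup\{x\}$, which contradicts safety.

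Let $s\neq t$. Start from the profile defining $\ch_t(\beta)$, and move every student except $y$ to her values in market \eqref{eq:market}, one at a time. By (T), the matching does not change. For $x$, this is because her fee at $t$ is at most $\beta_x<a$. Since $y$ is still unassigned, her menu fee for $t$ is at least $\beta_y>c$.

Whenever $y$ does not attend $t$, non-wastefulness puts $x$ at $t$, since otherwise $t$ has an empty seat and $x$ prefers it. So if $y$ reports any positive value at $s$ and negative values elsewhere, she must be admitted to $s$. Her menu fee for $s$ is therefore zero. It follows that $y$ attends $s$ and $x$ attends $t$ in market \eqref{eq:market}.

After the flat scholarship $\delta\one$, student $y$ still values $t$ above $s$. The same argument shows that $x$ now has menu fee zero for $s$. She values $s$ above $t$, so she attends $s$ and $y$ attends $t$. The class of $s$ changes from $\{y\}$ to $\{x\}$, which contradicts safety.

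\medskip
\noindent\emph{Step 2: there is no inversion.}
Otherwise, among the second members of inversions let $y$ have the lowest score $\pi_t$. Let $X$ be the set of $x$ for which $(x,y)$ is an inversion. Since $X$ is nonempty, omits $y$, and is not a common cut, there is an arc $z\to_0x$ with $z\notin X$ and $x\in X$. By Step~1, $(x,z)$ is not an inversion, so $z\neq y$. Since $z\notin X$, the pair $(z,y)$ is not an inversion either.

Take bids that exhibit $(x,y)$, with choice $Z\cup\{x\}$. We may assume that the applicants are exactly $Z\cup\{x,y\}$ and that all bids in $Z$ exceed $\beta_y$. Move the bid of $z$ strictly between $\beta_x$ and $\beta_y$. If her status is unchanged, then $(x,z)$ or $(z,y)$ is an inversion. If $z\in Z$ and she leaves, the other $q_t$ applicants are chosen, so $(x,z)$ is an inversion.

The remaining possibility is that $z\notin Z$ and she enters. Then $y$ is chosen too, since $(z,y)$ is not an inversion. So two members of $Z\cup\{x\}$ are rejected, including some $z'\in Z$. Thus $(y,z')$ is an inversion, and Step~1 gives $\pi_t(z')<\pi_t(y)$. This contradicts the choice of $y$.

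\medskip
\noindent\emph{Step 3: profiles in which each student has at most one positive value.}
By non-wastefulness, it suffices to show that no school $t$ admits a student $x$ and rejects a student $y$ with $v_{xt}<v_{yt}$. Fix $t$, and use induction on the number of students with a positive value at another school. If there are none, the claim follows from Step~2 and (T).

For the induction step, suppose that such $x$ and $y$ exist. By (T), we may assume that all unassigned students except $y$ have only negative values, and that all students at $t$ except $x$ value it above $v_{yt}$. By the base case, some student $z$ attends a school $s\neq t$. Her menu fee for $s$ is zero, because at most $q_s$ students have a positive value there.

Apply the induction hypothesis to reports of $z$ that are positive only at $t$. It shows that her menu fee for $t$ is at least $v_{yt}$. It also shows that this fee is at most $v_{xt}$ if $y$ reports only negative values.

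Let $z$ report $1$ at $s$ and $1+c$ at $t$, where $v_{xt}<c<v_{yt}$, keeping her other values. By (T), the matching is unchanged. Next let $y$ report only negative values. The matching is again unchanged, so $z$ attends $s$. But $t$ is now strictly better on her menu, a contradiction.

\medskip
\noindent\emph{Step 4: all profiles with no zero entry.}
Use induction on the number of positive entries. By Step~3, we may assume that some student $i$ has at least two. For each option $t\in\Sch\cup\{\emptyset\}$, let $W_t$ be the maximal total value of the other students when $i$ takes $t$.

By induction, $\varphi$ maximizes total value whenever $i$ reports at most one positive value and negative values elsewhere. Her menu fee for each school $t$ is therefore $W_\emptyset-W_t$. So her option $\mu_i$ maximizes $v_{it}+W_t$. By (T), the matching is unchanged if she raises her value for $\mu_i$, when this is a school, and makes her other values negative. At that profile the matching maximizes total value, so the other students obtain $W_{\mu_i}$ in total. Hence $\mu$ maximizes total value at $v$.
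\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:gs}}

\begin{proof}
Write $\beta(A)=\sum_{i\in A}\beta_i$. The regular vectors form an open set. By Lemma~\ref{lem:mono}, every vector is a limit of regular vectors with the same choice. Hence any finitely many vectors can be made regular by one arbitrarily small translation.

\medskip
\noindent\emph{(If part.)}
Let $\beta$ and $\beta-d$ be regular. Three distinct $0$--$1$ vectors are never collinear. So the bids at which three sets are optimal lie in finitely many affine subspaces of codimension two. After a small translation, the segment from $\beta$ to $\beta-d$ avoids these subspaces and has a unique optimal set at all but finitely many points.

Consider a point where the optimal set changes from $A$ to $B$. Then $d(A)>d(B)$, so some student $i$ belongs to $A\setminus B$. At this point, a small increase in her bid makes $A$ uniquely optimal, and a small decrease makes $B$ uniquely optimal. By Lemma~\ref{lem:mono}, $A\setminus B=\{i\}$ and $|B\setminus A|\leq1$. If $B\setminus A=\{j\}$, then $d_i>d_j$, so $\pi_s(i)>\pi_s(j)$. Thus each change either adds a student to the class of $s$ or replaces one by a better one. Gale domination is transitive, so the rule is harmless.

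\medskip
\noindent\emph{(Only-if part.)}
Let $\gamma$ and $\gamma-\delta\one$ be regular bid vectors, with $\delta>0$. Then $\ch(\gamma-\delta\one)\subseteq\ch(\gamma)$. Otherwise, let $s$ rank first a student in the difference, and the flat scholarship $\delta\one$ costs $s$ its best student.

Now lower the bids from $\gamma$ by $\delta$ on a set $H$ only. We claim:
\begin{itemize}
\item[(H)] All students who leave the chosen set are in $H$, all who enter are outside $H$, and at least as many leave as enter.
\end{itemize}
The first statement is substitutability and the third is size monotonicity. For the second, a member of $H$ who is chosen at $\gamma-\delta\one_H$ is chosen at $\gamma-\delta\one$ by substitutability, and hence at $\gamma$.

Take any $\beta$ and $\beta'$, and put $\Delta=\beta'-\beta$. We show that
\begin{equation}\label{eq:wmon}
\Delta(\ch(\beta'))\geq\Delta(\ch(\beta)).
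\end{equation}
We may assume that both vectors are regular, by taking limits. Move from $\beta$ to $\beta'$ in finitely many steps. Each step either lowers bids by a common amount on a set $\{i:\Delta_i\leq-c\}$ or raises them by a common amount on a set $\{i:\Delta_i\geq c\}$, where $c>0$ depends on the step. After a small translation, (H) applies to each lowering step and to the reverse of each raising step.

In a lowering step, each student who leaves has $\Delta_i\leq-c$, each who enters has $\Delta_i>-c$, and at least as many leave as enter. In a raising step, each student who enters has $\Delta_i\geq c$, each who leaves has $\Delta_i<c$, and at least as many enter as leave. In both cases the total of $\Delta$ over the chosen set weakly increases. This proves \eqref{eq:wmon}.

Inequality \eqref{eq:wmon} is weak monotonicity. By the theorem of \citet{sy}, a weakly monotone function from a convex set of valuations to a finite set of outcomes is implementable: there is a price for each outcome in its range such that the selected outcome always maximizes value net of price over the range. Apply this to the valuations $A\mapsto\beta(A)$. Let $V(A)$ be minus the price of $A$ on the range of $\ch$, and let $V(A)=-\infty$ elsewhere.
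\end{proof}

\subsection{Technical Lemmas}\label{sec:lemmas}

Admissible rules are size monotonic by Axiom~\ref{ax:max}, so the first lemma applies to them.

\begin{lemma}\label{lem:mono}
Let $\ch$ be substitutable and size monotonic. When the bid of one student $i$ rises, either the choice is unchanged, or $i$ enters, nobody else enters, and at most one student leaves. Consequently, the choice is unchanged when chosen students raise their bids and other students lower theirs.
\end{lemma}

\begin{proof}
Let $A$ and $A'$ be the choices before and after the rise. Then $A'\setminus\{i\}\subseteq A\setminus\{i\}$ and $|A'|\geq|A|$. If $i\in A$ or $i\notin A'$, then $A'\subseteq A$, so $A'=A$. Otherwise $A'\setminus A=\{i\}$, and $|A\setminus A'|\leq1$. The last statement follows by changing one bid at a time.
\end{proof}

\begin{lemma}\label{lem:test}
Let $(\mu,p)$ be stable with respect to admissible rules, and let $n$ be regular for $\ch_t$. If $p_i\leq n_i$ for all $i\in\mu_t$ and $v_{it}-U_i\geq n_i$ for all $i\notin\mu_t$, then $\mu_t=\ch_t(n)$.
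\end{lemma}

\begin{proof}
Start from the bids in Definition~\ref{def:stable}. Raise the bid of each $i\in\mu_t$ to $n_i$, and lower the bid of each $i\notin\mu_t$ to $n_i-\eta$. By Lemma~\ref{lem:mono}, the choice is still $\mu_t$. For small $\eta$ it equals $\ch_t(n)$, because $n$ is regular.
\end{proof}

\end{document}
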